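# THE COMPLEXITY OF WEAK SHARP MINIMUM CONSTANTS IN MULTICRITERIA LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Yang bounded the distance to the weakly efficient set of a multicriteria linear program by constant multiples of a natural residual and of a gap function. We show that deciding whether a given constant is valid in either bound is $\Pi_2^p$-complete for every fixed number $m\ge2$ of criteria. For a class of sparse $\{0,\pm1\}$ problems in $n$ variables, the best constants lie between $1$ and $2^{O(n)}$, and it is $\Pi_2^p$-hard to approximate them within $2^{\delta n}$ for some $\delta>0$. We also treat their question of how the residual and the gap function are related. For two criteria there is an exact formula, and the worst ratio of the two functions is computable in polynomial time. For three or more criteria this ratio obeys the same hardness results as the two constants.

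**Key words.** multicriteria linear programming, weak sharp minima, gap function, Hoffman constant, polynomial hierarchy

**AMS subject classifications.** 90C29, 90C31, 90C60

## 1. Introduction

Let $X=\{x\in\mathbb R^n\mid Ax\le b\}$, and let $C$ be a matrix with rows $c_1,\dots,c_m$. These data define the multicriteria linear programming (MCLP) problem

$$(\mathcal P)\qquad \min\ Cx\quad\text{s.t.}\quad x\in X.$$

A point of $X$ is weakly efficient if no point of $X$ is strictly better in all criteria. We write $E_w$ for the set of these points and assume that $\emptyset\ne E_w\ne X$. For $y\in X$, the distance to $E_w$, the natural residual, and the gap function are

$$d(y)=\min_{x\in E_w}\|y-x\|_\infty,\qquad \rho(y)=\min_{x\in E_w}\|Cy-Cx\|_\infty,\qquad g(y)=\max_{x\in X}\min_{i}c_i(y-x).$$

They are compared by the three constants

$$\tau=\sup_{y\in X\setminus E_w}\frac{d(y)}{\rho(y)},\qquad \gamma=\sup_{y\in X\setminus E_w}\frac{d(y)}{g(y)},\qquad \kappa=\sup_{y\in X\setminus E_w}\frac{\rho(y)}{g(y)}.$$

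Deng and Yang [2, Thms. 2.2 and 2.5] proved that $\tau$ and $\gamma$ are finite, and they left open the relation between $g$ and $\rho$. One checks easily that $g\le\rho\le\|C\|_\infty\gamma g$, so what remains of their question concerns $\kappa$. Later work treats piecewise linear criteria [5, 13, 15] and general ordering cones [4, 7]. Han [4] also identifies the best local constant under a positivity condition.

To use an error bound in computation one needs a value for its constant. For Hoffman's bound, on which [2] rests, Peña, Vera, and Zuluaga [8] express the best constant as a maximum over sets of rows. In the $l_\infty$ norm each term is obtained from a linear program, and the maximum from a mixed-integer linear program. We show that the theorems of [2] cannot be sharpened in this way, even with an exponential loss, unless the polynomial hierarchy collapses. For rational data, we prove that deciding whether a constant is at most a given number has the following complexity.

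| | $m=1$ | $m=2$ | fixed $m\ge3$ |
|---|---|---|---|
| $\tau$, $\gamma$ | coNP-complete | $\Pi_2^p$-complete | $\Pi_2^p$-complete |
| $\kappa$ | $\kappa=1$ | polynomial time | $\Pi_2^p$-complete |

The $\Pi_2^p$-hardness persists for approximation within a factor $2^{\delta n}$, on sparse $\{0,\pm1\}$ problems for which the factor $n3^{n+1}$ requires no computation at all.

The column $m=1$ is elementary and is included for comparison. We know of no earlier hardness result at the second level for these constants. The closest constructions are those of Disser and Skutella [3], who hide an NP-hard search along the path of a parametric flow problem, and of Sugishita and Carvalho [12], who prove NP-completeness of bilevel linear programming with one upper-level variable. Three of our devices appear in [12]: an iterated piecewise linear map that runs through all truth assignments, geometric weights that make a linear program evaluate this map, and auxiliary variables that remove large coefficients. Higher levels of the hierarchy also occur in multilevel linear programming [6]. The additional difficulty here is that a ratio must be controlled at every feasible point, including points arbitrarily close to $E_w$. This is done in Lemma 2.9.

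We use the following notation. For a real number $t$, let $t_+=\max\{t,0\}$. In statements about complexity, all data are rational and written in binary. Truth values are $+1$ (true) and $-1$ (false). We call $(\mathcal P)$ *simple* if $X$ is bounded, all entries of $A$ and $b$ lie in $\{0,\pm1\}$, each row of $A$ has at most three nonzero entries, and each criterion is one of the coordinates.

## 2. The best constants

We shall need three known results.

**THEOREM 2.1.**

(a) (see [11, 14]) *Deciding sentences $\forall u\in\{\pm1\}^p\ \exists v\in\{\pm1\}^q\ \Phi(u,v)$, where $\Phi$ is a conjunction of clauses with at most three literals, is $\Pi_2^p$-complete.*

(b) (see [10]) *Deciding sentences $\forall \xi\,\exists \xi'\,F(\xi,\xi')$, where $\xi,\xi'$ are real vectors and $F$ is a Boolean combination of rational linear inequalities, belongs to $\Pi_2^p$.*

(c) (see [1] and [9, Thm. 10.5]) *Let $M$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $My\le b'$ and the system $Mx\le b''$ is solvable, then it has a solution with $\|x-y\|_\infty\le n\Delta\|b'-b''\|_\infty$.*

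The next proposition contains the upper bounds that our lower bounds will match. Its arguments are standard.

**PROPOSITION 2.2.**

(a) *$g\le\rho$ on $X$.*

(b) *If $(\mathcal P)$ is simple, then $g\le\rho\le d\le n3^{n+1}g$ on $X$. Hence $\tau,\gamma,\kappa\in[1,n3^{n+1}]$.*

(c) *For each $\omega\in\{\tau,\gamma,\kappa\}$, deciding whether $\omega\le\theta$ for a given $\theta>0$ belongs to $\Pi_2^p$.*

*Proof.* (a) Let $\bar x\in E_w$ and $x\in X$. Some $i$ satisfies $c_ix\ge c_i\bar x$, so $\min_ic_i(y-x)\le\|Cy-C\bar x\|_\infty$. Maximize over $x$ and minimize over $\bar x$.

(b) The criteria are coordinates, so $\rho\le d$. We have
$$g(y)=\max\{\sigma\mid Cx+\sigma\mathbf 1\le Cy,\ Ax\le b\}.$$
The dual program minimizes $\mu^T(b-Ay)$ subject to
$$\lambda,\mu\ge0,\qquad \mathbf 1^T\lambda=1,\qquad C^T\lambda+A^T\mu=0. \tag{1}$$
By Hadamard's inequality, the subdeterminants of the constraint matrix are at most $\Delta=3^{(n+1)/2}$ in absolute value.

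Take a basic optimal dual solution, and let $I$ be the support of $\mu$. Cramer's rule gives $\mu_j\ge1/\Delta$ for $j\in I$, so $b_j-A_jy\le\Delta g(y)$ for these $j$. The face $\{x\in X\mid A_Ix=b_I\}$ is nonempty by complementary slackness. By weak duality $g$ vanishes on it, so it lies in $E_w$. Theorem 2.1(c) now yields $d(y)\le n\Delta^2g(y)$.

(c) A point $x\in X$ lies in $E_w$ if and only if (1) has a solution such that, for each $j$, either $\mu_j=0$ or $A_jx=b_j$. This is an existential formula of the kind allowed in Theorem 2.1(b). The inequality $\gamma\le\theta$ means
$$\forall y\in X\ \ \exists x\in E_w\ \ \exists x'\in X:\quad \|y-x\|_\infty\le\theta\min_i c_i(y-x').$$
For $\kappa\le\theta$, replace $y-x$ by $C(y-x)$. The inequality $\tau\le\theta$ means
$$\forall y\in X\ \ \forall x'\in E_w\ \ \exists x\in E_w:\quad\|y-x\|_\infty\le\theta\|C(y-x')\|_\infty .$$
Theorem 2.1(b) applies to all three sentences. ∎

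Our standing assumption can be tested in polynomial time. Since $g$ is concave and nonnegative, it holds exactly when $0<g(y)<\infty$ at a relative interior point $y$ of $X$.

### 2.1. One and two criteria

For $m=1$ we have $\rho=g$, so $\kappa=1$ and $\tau=\gamma$.

**PROPOSITION 2.3.** *For $m=1$, deciding whether $\gamma\le\theta$ is coNP-complete.*

*Proof.* The set $Y=\{y\in X\mid d(y)\le\theta g(y)\}$ is a projection of a polyhedron that can be written down in polynomial time. So $Y$ is defined by inequalities each of polynomial size [9, Thm. 10.2]. If $Y\ne X$, one of them is violated by a point of $X$ of polynomial size. Membership in $Y$ is a linear feasibility problem, so the decision problem is in coNP.

For hardness, take a 3-CNF formula in $k$ variables, with three distinct variables in each clause. Minimize $t$ over the points $(t,u,x,s,z)\in\mathbb R\times(\mathbb R^k)^4$ with
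$$0\le t\le1,\quad |u_j|\le t,\quad |x_j|\le s_j,\quad \sum_j s_j\le(1-t)(k-2),\quad z=k(u+x),$$
and such that the three literals $\pm u_j$ of each clause have sum at least $-t$. Here $g=t$.

Suppose that the formula is unsatisfiable. At any feasible point the signs of $u$ falsify some clause, so $\|u\|_1\le(k-2)t$. Then $(0,0,x+u,s+|u|,z)$ is an optimal solution at distance $t$, and $\gamma\le1$.

If $u\in\{\pm1\}^k$ satisfies the formula, then $(1,u,0,0,ku)$ is feasible and has $\|z\|_1=k^2$. Every optimal solution has $\|z\|_1\le k(k-2)$, so $\gamma\ge2$. ∎

Put $\underline c_i=\inf_{x\in X}c_ix$ and $\bar c_i=\sup_{x\in E_w}c_ix$, allowing infinite values. Our first theorem answers the question of [2] for two criteria.

**THEOREM 2.4.** *Let $m=2$. Then*
$$\rho(y)=\max\{g(y),\ c_1y-\bar c_1,\ c_2y-\bar c_2\}\qquad\forall y\in X. \tag{2}$$
*Moreover, $\kappa$ is the least $\theta\ge1$ such that*
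$$c_iy-\bar c_i\le\theta(c_jy-\underline c_j)\qquad\forall y\in X \tag{3}$$
*for each $(i,j)\in\{(1,2),(2,1)\}$ with $\bar c_i$ and $\underline c_j$ finite. For rational data, $\kappa$ is computable in polynomial time.*

*Proof.* Suppose first that $\underline c_2$ is finite, and let $S=\arg\min_{x\in X}c_2x\subset E_w$. If $x\in E_w\setminus S$ and $x'\in S$, then $c_2x'<c_2x$, which forces $c_1x\le c_1x'$. Therefore
$$\bar c_1=\sup_{x\in S}c_1x. \tag{4}$$
The same holds with the indices exchanged.

The inequality "$\ge$" in (2) follows from Proposition 2.2(a) and the definition of $\bar c_i$. For the converse, let $\hat x$ attain the maximum defining $g(y)$. Then $\hat x\in E_w$. If $c_1(y-\hat x)=c_2(y-\hat x)$, then $\rho(y)=g(y)$.

Otherwise we may assume that $c_1(y-\hat x)>c_2(y-\hat x)=g(y)$. A short step from $\hat x$ toward a feasible point with smaller $c_2$ would increase $\min_ic_i(y-\hat x)$. Hence $\hat x\in S$ and $g(y)=c_2y-\underline c_2$. The closed interval $c_1S$ contains $c_1\hat x<c_1y$, so by (4) it contains $\min\{c_1y,\bar c_1\}$. A point of $S$ with this value shows that $\rho(y)\le\max\{g(y),c_1y-\bar c_1\}$. This proves (2).

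If $\rho\le\theta g$, then (3) holds because $g(y)\le c_jy-\underline c_j$. Conversely, we have just seen that $\rho(y)>g(y)$ implies $\rho(y)=c_iy-\bar c_i$ and $g(y)=c_jy-\underline c_j$ for one of the two pairs. So (3) and $\theta\ge1$ imply $\rho\le\theta g$.

By (4), the numbers needed in (3) are values of linear programs. By Farkas' lemma, (3) holds if and only if some $\mu\ge0$ satisfies $\mu^TA=c_i-\theta c_j$ and $\mu^Tb\le\bar c_i-\theta\underline c_j$. These conditions are linear in $(\theta,\mu)$, so one more linear program gives $\kappa$. ∎

### 2.2. The lower bound

Fix a sentence
$$\Psi:\qquad\forall u\in\{\pm1\}^p\ \ \exists v\in\{\pm1\}^q\ \ \Phi(u,v)$$
as in Theorem 2.1(a), with $p,q\ge1$. We first encode $\Psi$ in functions of one real variable, and then encode these functions in an MCLP problem.

**LEMMA 2.5.** *For $k\ge1$ and $D>0$, define $\beta_1(t)=t$ and $\beta_{j+1}(t)=|\beta_j(t)|-2^{k-j}D$ for $1\le j\le k$. The odd multiples of $D$ in $[-2^kD,2^kD]$ can be labeled $t_\varepsilon$, $\varepsilon\in\{\pm1\}^k$, so that $|t-t_\varepsilon|\le D$ implies*
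$$\varepsilon_j\beta_j(t)\ge D-|t-t_\varepsilon|\quad(1\le j\le k),\qquad|\beta_{k+1}(t)|=|t-t_\varepsilon|.$$

*Proof.* Let $\xi_j=D\sum_{i=j}^k\varepsilon_j\cdots\varepsilon_i2^{k-i}$, $\xi_{k+1}=0$, and $t_\varepsilon=\xi_1$. As $\varepsilon$ varies, $t_\varepsilon$ runs through the stated multiples. Also $\varepsilon_j\xi_j=2^{k-j}D+\xi_{j+1}\ge D$. For $|t-t_\varepsilon|\le D$ we claim that
$$\beta_j(t)=\xi_j+\varepsilon_1\cdots\varepsilon_{j-1}(t-t_\varepsilon).$$
This holds for $j=1$. If it holds for some $j\le k$, then $\varepsilon_j\beta_j(t)\ge D-|t-t_\varepsilon|\ge0$. Thus $|\beta_j(t)|=\varepsilon_j\beta_j(t)$, which gives the claim for $j+1$. Both assertions follow. ∎

Let $R=2^{q+1}+2$, let $H\ge R$ be an integer to be chosen later, and let $T=2^pH$. Lemma 2.5 with $(k,D)=(p,H)$ gives functions $\beta_j$ and points $t_u$. The intervals $I_u=[t_u-H,t_u+H]$ have union $[-T,T]$, and the function $r=|\beta_{p+1}|$ satisfies $r(t)=|t-t_u|$ on $I_u$.

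Apply the lemma again with $(k,D)=(q,1)$, now to the argument $r(t)-2^q-2$. This gives functions $\beta'_1(t),\dots,\beta'_q(t)$. For each $v\in\{\pm1\}^q$ there is a number $r_v\in[3,R-1]$ such that $r(t)=r_v$ implies $v_j\beta'_j(t)\ge1$ for all $j$.

Assign to the literals $u_j,\neg u_j,v_j,\neg v_j$ the values $(\beta_j)_+,(-\beta_j)_+,(\beta'_j)_+,(-\beta'_j)_+$, respectively. Let $L_i(t)$ be the sum of the values of the literals in the $i$th clause of $\Phi$. Define
$$\sigma=\Big(1-\sum_i(1-L_i)_+\Big)_+,\qquad h=\min\{r,\,2+\sigma\},\qquad \chi=(3-3r)_+ .$$
Thus $0\le h\le3$, and $h=r$ wherever $r\le2$. Also $\chi(t_u)=3$, and $\chi=0$ wherever $r\ge1$.

**LEMMA 2.6.** *Let $u\in\{\pm1\}^p$.*

(a) *If $\Phi(u,v)$ holds for some $v$, then $h(t)=3$ for some $t$ with $|t-t_u|\le R-1$.*

(b) *If $\Phi(u,v)$ holds for no $v$, then $h(t)\le2$ whenever $|t-t_u|<H$.*

*Proof.* (a) At $t=t_u+r_v$ we have $u_j\beta_j(t)\ge H-r_v\ge1$ and $v_j\beta'_j(t)\ge1$. Every literal that is true under $(u,v)$ has value at least $1$. Hence $\sigma(t)=1$ and $h(t)=3$.

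(b) Here $u_j\beta_j(t)>0$ for all $j\le p$. Choose $v$ with $v_j\beta_j'(t)\ge0$ for all $j$. Every literal that is false under $(u,v)$ has value $0$. Some clause is false, so some $L_i(t)$ vanishes and $\sigma(t)=0$. ∎

List the following functions in order, and call them $\hat z_1(t),\dots,\hat z_N(t)$:
$$H;\quad(\pm\beta_j)_+\ \ (j\le p+1);\quad(\pm\beta'_j)_+\ \ (j\le q);\quad(1-L_i)_+\ \ (\text{all } i);\quad\sigma;\quad(r-2-\sigma)_+;\quad\chi;\quad h.$$
We have $|\beta|=\beta_++(-\beta)_+$ and $h=(r-(r-2-\sigma)_+)_+$. Consequently,
$$\hat z_j(t)=\big(\ell_j(t,\hat z(t))\big)_+,$$
where $\ell_j(t,z)$ is an affine form in $t,z_1,\dots,z_{j-1}$ with integer coefficients. In these forms we write $2^{p-j}H$ as $2^{p-j}z_1$, so that $H$ occurs only in the constant form $\ell_1=H$. Apart from the constant terms, all coefficients are at most $\alpha=2^p+3$ in absolute value. Set
$$w_j=(2\alpha+1)^{N-j},\qquad B=(2\alpha+1)^{2N},\qquad\varphi(t)=w^T\hat z(t).$$
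Note that $N$, $w$, and $B$ do not depend on $H$.

**LEMMA 2.7.**

(a) *The functions $\hat z_j$ and $\varphi$ have Lipschitz constants less than $B$.*

(b) *If $z_j\ge(\ell_j(t,z))_+$ for all $j$, then $\|z-\hat z(t)\|_1\le w^Tz-\varphi(t)$.*

*Proof.* (a) By induction, $\hat z_j$ has Lipschitz constant at most $\alpha(\alpha+1)^{j-1}\le(2\alpha+1)^j$. So that of $\varphi$ is at most $N(2\alpha+1)^N<B$.

(b) Put $\xi=z-\hat z(t)$. Then $\xi_j\ge-\alpha\sum_{i<j}|\xi_i|$, and hence
$$|\xi_j|\le\xi_j+2\alpha\sum_{i<j}|\xi_i|.$$
Multiply by $w_j$ and sum over $j$. Since $2\alpha\sum_{j>i}w_j=w_i-1$, we obtain $\|\xi\|_1\le w^T\xi$. ∎

Let $Q$ be the polytope of all $y=(t,z,s,e,\zeta)\in\mathbb R^{N+4}$ such that
$$
\begin{gathered}
-T\le t\le T,\qquad z_j\ge0,\quad z_j\ge\ell_j(t,z)\quad(1\le j\le N),\\
s=w^Tz,\qquad s\le\varphi(0)+BT,\\
0\le e\le z_{N-1},\qquad0\le\zeta\le3,\qquad\zeta\le z_N+e.
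\end{gathered}\tag{5}
$$
With $K=BH$, define
$$c_1y=Hs+e+Kt,\qquad c_2y=Hs+e-Kt,\qquad c_3y=KH\zeta. \tag{6}$$
Let $(\mathcal P_2)$ be the problem of minimizing $(c_1,c_2)$ over $Q$, and $(\mathcal P_3)$ that of minimizing $(c_1,c_2,c_3)$. For $y\in Q$, put
$$\eta=s-\varphi(t),\qquad G(y)=H\eta+e.$$
Lemma 2.7(b) gives $\eta\ge\|z-\hat z(t)\|_1$. In particular,
$$e\le\chi(t)+\eta,\qquad\zeta\le h(t)+e+\eta. \tag{7}$$
It also shows that $G\ge0$, and that the zero set $Z$ of $G$ consists of the points
$$\pi(t,\zeta)=(t,\hat z(t),\varphi(t),0,\zeta),\qquad|t|\le T,\quad0\le\zeta\le h(t).$$

**LEMMA 2.8.** *For $(\mathcal P_2)$ we have $g=\rho=G$ and $E_w=Z$. For $(\mathcal P_3)$ we have $g=\min\{G,KH\zeta\}$ and $E_w=Z\cup\{y\in Q\mid\zeta=0\}$.*

*Proof.* For $y,y'\in Q$, Lemma 2.7(a) gives
$$\min_{i=1,2}c_i(y-y')=G(y)-G(y')+H(\varphi(t)-\varphi(t'))-K|t-t'|\le G(y).$$
Clearly $c_3(y-y')\le KH\zeta$. For $y'=\pi(t,0)$, the three numbers $c_i(y-y')$ are $G(y)$, $G(y)$, and $KH\zeta$. This determines $g$, and hence $E_w$, in both problems. The same point shows that $\rho\le G$ in $(\mathcal P_2)$, and Proposition 2.2(a) gives equality. ∎

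Thus $Z$ is a copy of the region under the graph of $h$. The variable $e$ lets a point rise above this graph at a small cost in the gap. The bound $\chi$ confines such points to the places where $h$ has slope $\pm1$, so a small excess can always be absorbed by a small change of $t$. Only a large excess makes the truth of $\Psi$ matter.

**LEMMA 2.9.**

(a) *If $\Psi$ is true, then for every $y\in Q$ there is a point $\pi(t',\zeta')\in Z$ with $|t-t'|\le Re$ and $|\zeta-\zeta'|\le2\eta$.*

(b) *If $\Psi$ is false, then some $y^*\in Q$ has $g(y^*)=3$ in both problems and satisfies*
$$\max_{1\le i\le3}|c_i(y^*-y')|\ge KH\qquad\forall y'\in Z\cup\{y\in Q\mid\zeta=0\}.$$

*Proof.* (a) It suffices to find $t'\in[-T,T]$ with $|t-t'|\le Re$ and $\zeta\le h(t')+2\eta$, since we may then take $\zeta'=\min\{\zeta,h(t')\}$. Choose $u$ with $t\in I_u$.

*Case 1: $r(t)\ge1$.* Then $\chi(t)=0$, so (7) gives $e\le\eta$ and $\zeta\le h(t)+2\eta$. Take $t'=t$.

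*Case 2: $r(t)<1$ and $e\le1$.* Obtain $t'$ by moving $t$ a distance $e$ away from $t_u$. Then $|t'-t_u|=r(t)+e\le2$, so $t'\in I_u$ and $h(t')=h(t)+e$. By (7), $\zeta\le h(t')+\eta$.

*Case 3: $r(t)<1$ and $e>1$.* Lemma 2.6(a) provides $t'\in I_u$ with $h(t')=3\ge\zeta$ and $|t-t'|\le R\le Re$.

(b) Choose $u$ such that $\Phi(u,v)$ holds for no $v$, and let
$$y^*=(t_u,\hat z(t_u),\varphi(t_u),3,3).$$
This point lies in $Q$ because $\chi(t_u)=3$. By Lemma 2.8, $g(y^*)=3$ in both problems.

Let $y'$ be as in the statement. If $\zeta'\le2$, then $c_3(y^*-y')\ge KH$. If $\zeta'>2$, then $y'\in Z$ and $h(t')>2$, so $|t'-t_u|\ge H$ by Lemma 2.6(b). In that case $\max_{i=1,2}|c_i(y^*-y')|\ge K|t'-t_u|\ge KH$. ∎

We can now prove the lower bound.

**THEOREM 2.10.** *There is an absolute constant $\delta>0$ with the following property. Fix either $\omega\in\{\tau,\gamma\}$ and $m\ge2$, or $\omega=\kappa$ and $m\ge3$. Given a simple problem with $m$ criteria and $n$ variables, and a positive integer $\theta$, it is $\Pi_2^p$-hard to distinguish*
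$$\omega\le\theta\qquad\text{from}\qquad\omega\ge2^{\delta n}\theta.$$
*In particular, deciding whether $\omega\le\theta$ is $\Pi_2^p$-complete.*

*Proof.* Repeating a criterion changes none of $E_w,d,\rho,g$. It is therefore enough to treat $\tau$ and $\gamma$ for $m=2$, and $\kappa$ for $m=3$. We shall choose $H$ so that
$$H\ge\max\{(9R)^2,\ (N+4)B\}, \tag{8}$$
and we put $\theta=3KR$.

*Step 1: passing to simple problems.* Write (5) as a list of conditions $f(y)\ge0$, where each $f(y)=a_0+\sum_ja_jy_j$ has integer coefficients. Let $\mathcal F$ consist of these forms and the three forms (6).

Introduce a variable fixed at $1$, and compute each $f\in\mathcal F$ with further variables as follows. Build the multiples $2^iy_j$ with $2^i\le|a_j|$ by repeatedly copying a variable and adding it to its copy. Then add to a running sum, or subtract from it, the multiples that occur in the binary expansion of $|a_j|$. The term $a_0$ is handled in the same way, starting from the variable fixed at $1$.

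Each step defines a new variable by an equation with at most three nonzero coefficients, all $\pm1$. The conditions $f\ge0$ become sign constraints, and $c_1,c_2,c_3$ become coordinates. The resulting polytope $X\subset\mathbb R^n$ is the image of $Q$ under an injective affine map $\iota$, and $n$ is at most a constant times the total binary length of the forms in $\mathcal F$.

We use this same $X$ for both $(\mathcal P_2)$ and $(\mathcal P_3)$. Both are now simple, and $\iota$ preserves $E_w$, $g$, and $\rho$. Every variable used in computing $f$ is an affine form in $y$ whose coefficients are no larger in absolute value than those of $f$. Hence
$$\|\iota(y)-\iota(y')\|_\infty\le\max_{f\in\mathcal F}\ \sum_{j\ge1}|a_j|\,|y_j-y'_j|. \tag{9}$$

*Step 2: the case in which $\Psi$ is true.* Let $y\in Q$, and take $y'=\pi(t',\zeta')$ from Lemma 2.9(a). By Lemma 2.7, both $|s-s'|$ and each $|z_j-z_j'|$ are at most $\eta+BRe$. It follows that $\|y-y'\|_\infty\le BR\,G(y)$.

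A form coming from (5) involves at most $N+4$ variables, whose coefficients are at most $B$ in absolute value. By (8), its contribution to (9) is at most
$$(N+4)B^2R\,G(y)\le KR\,G(y).$$
The contributions of $c_1$ and $c_2$ are at most
$$H(\eta+BRe)+e+KRe\le(1+2KR)\,G(y),$$
and that of $c_3$ is at most $2KH\eta\le2K\,G(y)$. So $\iota(y)$ lies within $\theta G(y)$ of $\iota(Z)$.

By Lemma 2.8, this proves $d\le\theta g$ for $(\mathcal P_2)$, and also for $(\mathcal P_3)$ at the points where $g=G$. At the remaining points of $(\mathcal P_3)$ we have $g=KH\zeta$. There, replacing $\zeta$ by $0$ gives a weakly efficient point, whose distance is at most $KH\zeta$ by (9). Thus $\gamma\le\theta$ in both problems. Since $g\le\rho\le d$, also $\tau\le\theta$ and $\kappa\le\theta$.

*Step 3: the case in which $\Psi$ is false.* Take $y^*$ from Lemma 2.9(b). For $(\mathcal P_3)$, the residual at this point is at least $KH$, so $\kappa\ge KH/3$. For $(\mathcal P_2)$, all three forms (6) are coordinates of $X$, so $d(\iota(y^*))\ge KH$. Since $\rho=g$ in this problem, $\tau=\gamma\ge KH/3$. By (8),
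$$\frac{KH}{3}=\frac{H}{9R}\,\theta\ge\sqrt H\,\theta .$$

*Step 4: the choice of $H$.* Let $H=2^k$. The only numbers in (5) and (6) that depend on $H$ are
$$H,\qquad T,\qquad\varphi(0)+BT,\qquad K,\qquad KH.$$
They occur a bounded number of times. Each has binary length at most $2k$ plus a polynomial in the length $|\Psi|$ of the sentence. The remaining data have total length polynomial in $|\Psi|$. Hence
$$n\le P(|\Psi|)+n_0k$$
for a fixed polynomial $P$ with integer coefficients and an absolute integer constant $n_0$.

The logarithm of the right-hand side of (8) is polynomially bounded in $|\Psi|$. After enlarging $P$, we may therefore take $k=P(|\Psi|)$ and have (8). The construction then runs in polynomial time, and $n\le(n_0+1)k$. So $\sqrt H\ge2^{\delta n}$ with $\delta=1/(2n_0+2)$.

Hardness now follows from Theorem 2.1(a), and completeness from Proposition 2.2(c). ∎

By Proposition 2.2(b), the number $n3^{n+1}$ is a valid constant for every simple problem, and it is too large by a factor of at most $2^{O(n)}$. The next result limits how much better one can do.

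**COROLLARY 2.11.** *Let $\omega$, $m$, and $\delta$ be as in Theorem 2.10. Suppose that a rational estimate $\tilde\omega$ satisfies $\omega\le\tilde\omega<2^{\delta n}\omega$ for all simple problems with $m$ criteria.*

(a) *If $\tilde\omega$ is computable in polynomial time with an NP oracle, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$. This covers polynomial-time algorithms that may call a mixed-integer linear programming solver.*

(b) *If $\tilde\omega=\max_SF(A,b,C,S)$, where $S$ ranges over binary strings of polynomial length and $F$ is computable in polynomial time, then the polynomial hierarchy collapses to $\mathrm{NP}$.*

*Proof.* On the problems constructed above, $\Psi$ is true if and only if $\tilde\omega<2^{\delta n}\theta$. Since $1/\delta$ is an integer, a rational number can be compared with $2^{\delta n}\theta$ in polynomial time. In case (a) this gives $\Pi_2^p\subset\mathrm P^{\mathrm{NP}}$. In case (b) a single string $S$ certifies that $\Psi$ is false, so $\Pi_2^p\subset\mathrm{coNP}$. ∎

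*Note.* The formula of [8] for the Hoffman constant in the $l_\infty$ norm has the form (b). Two variants of Theorem 2.10 also follow from its proof. First, passing to another $l_p$ norm changes $d$ and $\rho$ by factors of at most $n$ and $m$, so the hardness of approximation persists with a smaller $\delta$. Second, by Lemma 2.7(a), the criteria $c_1$ and $c_2$ change in opposite directions between points of $Z$ with different $t$. All weakly efficient points of $(\mathcal P_2)$ are therefore efficient, and the lower bounds for $\tau$ and $\gamma$ remain true when $d$ and $\rho$ are defined using the efficient set.

Finally, a small example shows that the last two terms in (2) cannot simply be dropped, even at the cost of a factor depending on $m$ and $n$. Let $0<\epsilon<1$, let $C$ be the $2\times2$ identity matrix, and let $X$ be the triangle with vertices $(0,0)$, $(1,\epsilon)$, and $(1,1)$. Then $E_w=\{(0,0)\}$, $g(y)=y_2$, and $\rho(y)=y_1=c_1y-\bar c_1$. Hence $\tau=1$, whereas
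$$\kappa=\gamma=1/\epsilon .$$
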